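# ASYMPTOTICALLY EXACT MINIMAX ESTIMATION OF THE DERIVATIVES OF A PERIODIC POISSON INTENSITY FUNCTION WHEN THE PERIOD IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson process with periodic intensity $\lambda$ is observed once, on $[0,n]$, and the $r$-th derivative of $\lambda$ is to be estimated at one point. We construct a kernel-type estimator that uses no information about the period. With a suitable bandwidth, all moments of its error tend to zero whenever $\lambda$ is locally integrable and has a finite $r$-th derivative at that point. Over Hölder classes of smoothness $\beta>r$, with given upper bounds on the intensity and the period, we find the minimax risk and its exact asymptotic constant. The risk has order $(\log n/n)^{(\beta-r)/(2\beta+1)}$, so an unknown period costs a logarithmic factor. A second estimator, which uses none of the parameters of the class, attains the optimal error in probability within a factor smaller than 2.

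*Mathematics Subject Classification:* 60G55, 62G05, 62G20.

*Keywords and Phrases:* periodic Poisson process, unknown period, derivative, kernel-type estimator, consistency, exact minimax constant.

## 1. Introduction

Let $N$ be a Poisson process on $[0,\infty)$ whose intensity $\lambda$ is locally integrable and satisfies
$$\lambda(x+\tau)=\lambda(x)\tag{1.1}$$
for some $\tau>0$. We extend $\lambda$ to $\mathbf R$ by (1.1), and call any such $\tau$ a period. The data are one realization of $N$ on $[0,n]$. An integer $r\ge0$ and a point $s\ge0$ are fixed throughout, and the target is $\theta=\lambda^{(r)}(s)$.

Mangku, Syamsuri and Herniwati [15] treated $r=1,2$ with $\tau$ known. They showed that the mean-squared error of a kernel-type estimator tends to zero if $\lambda^{(r)}(s)$ is finite and the bandwidth satisfies $h\to0$, $nh^{2r+1}\to\infty$. For $r=0$, Helmers et al. [9], [10] allowed an estimated period, under assumptions on its accuracy; period estimators are studied in [1], [8]. In Gaussian white noise, Castillo et al. [4] obtained exact results for integrated risk with an unknown period, and Serra [17] recently obtained posterior contraction rates. We know of no earlier minimax result for the pointwise problem with an unknown period.

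We first remove the knowledge of $\tau$ from the consistency theorems of [15], for every $r$ and with no further assumption on $\lambda$. Our bandwidth condition is stronger by a factor $\log n$. We then prove our main result: over Hölder classes with bounded intensity and bounded period, the estimator can be tuned to be asymptotically minimax, constant included. Near a constant intensity the period cannot be recovered, and our estimator never selects one.

Several ideas come from elsewhere. Pairwise comparison through commuting smoothers is taken from Goldenshluger and Lepski [6], and intersecting intervals were used in [7]. A logarithmic price for unknown structure is known in index models [6], [14], [16]. Linear functionals on unions of convex sets are estimated, up to constant or logarithmic factors, in [3], [12]. The use of optimal recovery for exact constants follows Donoho [5], and the truncated second moment method is standard [11]. The new ingredients are the comparison statistic (2.5) and its analysis through the arithmetic Lemma 3.2, which together lose no constant factor.

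## 2. The estimators and some results

We write $\|f\|$ for the $L^2(\mathbf R)$ norm of a function and $\|Z\|_p=(\mathbf E|Z|^p)^{1/p}$ for a random variable. Only large $n$ is considered. Put
$$\ell=\log n,\qquad \varepsilon=1/\lceil\log\ell\rceil .$$
A *kernel of order* $k\ge r$ is a Lipschitz function $K$ that vanishes outside $[-1,1]$ and satisfies $\int x^jK(x)\,dx=r!\,\mathbf I(j=r)$ for $j=0,\dots,k$. The bandwidth $h=h_n$ is required to satisfy
$$\ell^2/n\le h\le\ell^{-2}.\tag{2.1}$$
Let $\sigma=(nh^{2r+1})^{-1/2}$ and $\Gamma=\log(n/h)$, so that $\ell\le\Gamma\le2\ell$. Define
$$Y(y)=\frac1{h^{r+1}}\int K\Big(\frac{x-y}h\Big)N(dx),\qquad F(y)=\frac1{h^r}\int K(x)\lambda(y+hx)\,dx .\tag{2.2}$$
Then $\mathbf EY(y)=F(y)$ for $y\ge h$, and every period of $\lambda$ is a period of $F$.

Trial periods range over $I=(\varepsilon,1/\varepsilon]$. For $t\in I$ put
$$t^*=\varepsilon^2\lceil t/\varepsilon^2\rceil,\qquad m(t)=\lfloor(1-2\varepsilon)n/t^*\rfloor,\qquad m'(t)=\lfloor\varepsilon n/t^*\rfloor ,$$
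and
$$T(t)=\frac1{m(t)}\sum_{j=1}^{m(t)}Y(s+jt).\tag{2.3}$$
Thus $T(\tau)$ is a known-period estimator of the type used in [15]. To compare two trial periods, we use the double averages
$$S_{m_1,m_2}(t,u)=\frac1{m_1m_2}\sum_{j=1}^{m_1}\sum_{i=1}^{m_2}Y(s+jt+iu)\tag{2.4}$$
in the combination
$$U(t,u)=S_{m'(t),m(u)}(t,u)+S_{m(t),m'(u)}(t,u)-S_{m'(t),m'(u)}(t,u).\tag{2.5}$$
If $t$ is a period, averaging over $j$ does not change the mean, and the last two terms cancel in expectation. Hence
$$U(t,u)=U(u,t),\qquad \mathbf EU(\tau,u)=\mathbf ET(u)\quad\text{for every period }\tau\in I.\tag{2.6}$$

Next we define thresholds. Cut $I$ into *cells*, which are intervals, open on the left and closed on the right, of length $d=\varepsilon^2/\lceil\varepsilon^2n\ell/h\rceil$. The functions $m$ and $m'$ are constant on each cell. Let $\bar t$ be the right endpoint of the cell containing $t$. With $W=K^2+\varepsilon\mathbf I_{[-2,2]}$, set
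$$\hat v(t)=\varepsilon+\frac n{m(t)^2h}\sum_{j=1}^{m(t)}\int W\Big(\frac{x-s-j\bar t}h\Big)N(dx),\qquad w(t)=(1+4\varepsilon)\,\sigma\sqrt{2\hat v(t)\,(\Gamma+\hat v(t))},$$
$$D(t)=\sup_{u\in I}\big(|T(u)-U(t,u)|-w(u)\big)_+,\qquad R(t)=w(t)+D(t).$$
Our estimator is
$$\hat\theta_n:=\frac12\Big[\sup_{t\in I}\big(T(t)-R(t)\big)+\inf_{t\in I}\big(T(t)+R(t)\big)\Big].\tag{2.7}$$
It uses only the points of $N$ in $[0,n]$. All statistics above are uniformly continuous on cells, so the extrema are finite and measurable.

The first theorem bounds the stochastic error under a purely local assumption. Let $M_h=\sup_{|x-s|\le3h}\lambda(x)$.

**Theorem 2.1. (Stochastic error of $\hat\theta_n$)**

*Fix a kernel $K$, numbers $b,M>0$ and $p\ge1$, and let $h$ satisfy (2.1). Then*
$$\|\hat\theta_n-F(s)\|_p\le\Big(\|K\|\sqrt{\tau M_h}+o(1)\Big)\sqrt{\frac{2\log(n/h)}{nh^{2r+1}}}\tag{2.8}$$
*as $n\to\infty$, uniformly over all locally integrable intensities that have a period $\tau\le b$ and satisfy $M_h\le M$.*

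The estimator does not use $b$ or $M$, and $\lambda$ may be unbounded away from $s$ and its translates.

**Theorem 2.2. (Consistency of $\hat\theta_n$)**

*Let $\lambda$ be periodic and locally integrable, with a finite $r$-th derivative at $s$ (for $r=0$, continuous at $s$). If $K$ is a kernel of order $r$, and $h$ satisfies (2.1) and $nh^{2r+1}/\log n\to\infty$, then*
$$\mathbf E|\hat\theta_n-\lambda^{(r)}(s)|^p\to0\quad\text{for every }p\ge1 .$$
*If also $nh^{2r+1}\ge n^a$ for some $a>0$, then $\hat\theta_n\to\lambda^{(r)}(s)$ almost surely along the integers.*

For instance, $h=n^{-1/(2r+2)}$ meets all these conditions.

We turn to optimality. For $\beta>r$, let $k=\lceil\beta\rceil-1$ and
$$[f]_\beta=\sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^{\beta-k}},\qquad A=\sup\{f^{(r)}(0):\ [f]_\beta\le1,\ \|f\|\le1\},$$
where $f:\mathbf R\to\mathbf R$ is $k$ times differentiable. By Lemma 3.4 below, $0<A<\infty$. Let $\Sigma=\Sigma(\beta,L,M,b)$ be the class of functions $\lambda$ that have a period in $(0,b]$ and satisfy $0\le\lambda\le M$ and $[\lambda]_\beta\le L$. Put
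$$\psi_n=L^{\frac{2r+1}{2\beta+1}}\left(\frac{4\beta+4}{2\beta+1}\cdot\frac{bM\log n}n\right)^{\frac{\beta-r}{2\beta+1}}.\tag{2.9}$$

**Theorem 2.3. (Exact minimax risk)**

*Let $\beta>r$, $L,M,b>0$ and $p\ge1$. With the infimum taken over all estimators $\bar\theta$,*
$$\lim_{n\to\infty}\ \psi_n^{-1}\inf_{\bar\theta}\sup_{\lambda\in\Sigma}\|\bar\theta-\lambda^{(r)}(s)\|_p=A .\tag{2.10}$$
*For each $\eta>0$, the estimator (2.7) has maximal risk at most $(A+\eta+o(1))\psi_n$ for a suitable fixed kernel and a bandwidth of order $(\log n/n)^{1/(2\beta+1)}$. Moreover,*
$$\liminf_{n\to\infty}\ \inf_{\bar\theta}\sup_{\lambda\in\Sigma}\mathbf P\big(|\bar\theta-\lambda^{(r)}(s)|\ge(A-\eta)\psi_n\big)\ge\tfrac12 .\tag{2.11}$$

When $\tau$ is known, $T(\tau)$ has bias $O(h^{\beta-r})$ and variance $O(\sigma^2)$, which gives the faster rate $n^{-(\beta-r)/(2\beta+1)}$. The logarithm in (2.9) is therefore the price of not knowing the period.

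The tuning in Theorem 2.3 depends on the class. To avoid this, fix a sequence of kernels $K_1,K_2,\dots$ such that, for every $k\ge r$, its members of order $k$ are $L^2$-dense among all kernels of order $k$. Let $i_n$ be the largest $i\le1/\varepsilon$ such that $K_1,\dots,K_i$ have Lipschitz constants at most $1/\varepsilon$. Let $K^*$ be a kernel of highest order among $K_1,\dots,K_{i_n}$.

Let $\mathcal G$ consist of the pairs $\gamma=(K_i,h)$ with $i\le i_n$ and with $h\in[\ell^3/n,\ell^{-2}]$ an integer power of $1+\varepsilon$. A subscript $\gamma$ indicates the pair being used. For $\gamma,\gamma'\in\mathcal G$ with bandwidths $h,h'$, define
$$\gamma\wedge\gamma'=\big(K^*,\ \ell^{-1/(20r+10)}\min(h,h')\big),\qquad e_\gamma=\ell^{2/5}\sigma_\gamma,$$
$$H_\gamma(t)=\max_{\gamma'\in\mathcal G}\sup_{u\in I}\big(|U_\gamma(t,u)-U_{\gamma\wedge\gamma'}(t,u)|-e_\gamma-e_{\gamma'}\big)_+,$$
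$$\tilde D(t)=\max_{\gamma\in\mathcal G}D_\gamma(t),\qquad \tilde R_\gamma(t)=w_\gamma(t)+\tilde D(t)+H_\gamma(t)+2e_\gamma .$$
Define $\tilde\theta_n$ by (2.7), with $T_\gamma,\tilde R_\gamma$ in place of $T,R$ and with the extrema taken over $(\gamma,t)\in\mathcal G\times I$.

**Theorem 2.4. (Adaptation in probability)**

*The estimator $\tilde\theta_n$ does not depend on $\beta,L,M,b$. For all $\beta>r$ and $L,M,b,\eta>0$,*
$$\sup_{\lambda\in\Sigma}\mathbf P\Big(|\tilde\theta_n-\lambda^{(r)}(s)|>2^{\frac{2r+1}{2\beta+1}}(A+\eta)\psi_n\Big)\to0\quad\text{as }n\to\infty .$$

By (2.11), this is optimal up to the factor $2^{(2r+1)/(2\beta+1)}<2$. We do not know whether that factor can be removed.

## 3. Some Technical Lemmas

We need four lemmas. The first three control the statistics of Section 2, and the fourth describes the constant $A$.

Call $(K,h)$ *admissible* if (2.1) holds and $K$ has Lipschitz constant at most $1/\varepsilon$; then also $|K|\le1/\varepsilon$. The notation $x\lesssim y$ means that $x\le\varepsilon^{-C}y$ for all large $n$. Here $C$ and the threshold for $n$ may depend on $r,s,p,\beta,L,M,b$, but not on $\lambda$, the period, the admissible pair or the cell. Note that $\varepsilon^{-C}=o(\ell^a)$ for all $C,a>0$. We write $Z^\circ=Z-\mathbf EZ$.

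From the definitions,
$$\frac{\varepsilon^2n}2\le m'\le m\le\frac n\varepsilon,\qquad \frac h{2n\ell}\le d\le\frac h{n\ell},\qquad |iu-i\bar u|\le h\quad(1\le i\le m(u)),\tag{3.1}$$
and there are at most $n\ell^2/h$ cells.

**Lemma 3.1. (Poisson integrals)**

*Let $Z=\int g\,dN$, where $g$ has bounded support, $|g|\le G$ and $\int g^2\lambda\le V$. There is a numerical constant $C_0$ such that, for $y>0$ and $q\ge1$,*
$$\mathbf P\big(|Z^\circ|>\sqrt{2Vy}+Gy/3\big)\le2e^{-y},\qquad \|Z^\circ\|_q\le C_0\big(\sqrt{qV}+qG\big).$$

**Proof:** For $|a|<3/G$,
$$\log\mathbf Ee^{aZ^\circ}=\int(e^{ag}-1-ag)\lambda\le\frac{a^2V}{2(1-|a|G/3)} .$$
The assertions are the usual tail and moment bounds implied by this inequality [2, Section 2.4]. ∎

For $t,u\in I$ define
$$\mu(t,u)=\sup_{y\in\mathbf R}\#\{(j,i)\in\mathbf Z^2:\ 0\le j\le n/\varepsilon,\ |jt+iu-y|\le2h\}.$$

**Lemma 3.2. (Near-coincidences of two progressions)**

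*Let $1\le Q\le n/2$ and $16Qh\le\varepsilon^2$. For each $t\in I$, the set $\{u\in I:\mu(t,u)>n/Q\}$ is covered by at most $8Q^2\varepsilon^{-4}$ intervals of length $64Qh/n$.*

**Proof:** Suppose that more than $n/Q$ pairs $(j,i)$ are counted for some $y$. Since $u>4h$, their first coordinates are distinct, so two of these coordinates differ by at most $2Q/\varepsilon$. Subtract the two pairs and divide by the greatest common divisor. This gives coprime integers $a,a'$ with
$$1\le a\le2Q/\varepsilon,\qquad \Delta:=at-a'u,\qquad|\Delta|\le4h .$$
It follows that $1\le a'\le4Q/\varepsilon^3$.

Assume $\Delta\ne0$. The identity $a(jt+iu)=j\Delta+u(a'j+ai)$ shows that, over the counted pairs, the integer $a'j+ai$ stays in an interval of length
$$\frac{4ah+|\Delta|n/\varepsilon}u\le1+\frac{|\Delta|n}{\varepsilon^2}.$$
Pairs with the same value of $a'j+ai$ differ by multiples of $(a,-a')$, and each such step changes $jt+iu$ by $\Delta$. So each value occurs at most $1+4h/|\Delta|\le8h/|\Delta|$ times. Therefore
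$$\frac nQ<\Big(2+\frac{|\Delta|n}{\varepsilon^2}\Big)\frac{8h}{|\Delta|}\le\frac{16h}{|\Delta|}+\frac n{2Q}.$$
Thus $|\Delta|\le32Qh/n$, which also holds if $\Delta=0$. Hence $u$ is within $32Qh/n$ of one of at most $8Q^2\varepsilon^{-4}$ numbers $at/a'$. ∎

Fix a period $\tau\in I$. A cell $c$ is *resonant* if $\mu(\tau,u)>n/\ell$ for some $u\in c$. By Lemma 3.2 with $Q=\ell$ and (3.1),
$$\text{there are at most }8\ell^2\varepsilon^{-4}(128\ell^2+2)\le\ell^5\text{ resonant cells.}\tag{3.2}$$
For a cell $c$ with right endpoint $\bar u$, put $v_c=\mathbf E\hat v(\bar u)\ge\varepsilon$ and
$$\xi_c=\sup_{u\in c}|T^\circ(u)-T^\circ(\bar u)|+\sup_{u\in c}|U^\circ(\tau,u)| .$$
Let $\rho_c=1$ if $c$ is resonant, and $\rho_c=1/\ell$ otherwise.

**Lemma 3.3. (Fluctuations within a cell)**

*Let $(K,h)$ be admissible, and let $\tau\in I$ be a period of the locally integrable intensity $\lambda$. For $1\le q\le nhv_c$,*
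$$\|T^\circ(\bar u)\|_q\lesssim\sigma\sqrt{qv_c},\qquad \|\xi_c\|_q\lesssim\sigma\sqrt{\rho_cqv_c},\qquad \|\hat v(\bar u)-v_c\|_q\lesssim\sqrt{\frac{qv_c}{nh}} .$$

**Proof:** On $c$, the statistic $T(u)$ and each of the three terms of $U(\tau,u)$ have the form
$$S(u)=\frac1{|J|m_2}\sum_{j\in J}\sum_{i=1}^{m_2}Y(s+j\tau+iu),$$
where $m_2\in\{m(\bar u),m'(\bar u)\}$ and $J$ is $\{0\}$, $\{1,\dots,m(\tau)\}$ or $\{1,\dots,m'(\tau)\}$. Let $\nu_u(x)$ be the proportion of these pairs $(j,i)$ for which $|x-s-j\tau-iu|\le h$. By periodicity, (3.1) and $W\ge\varepsilon\mathbf I_{[-2,2]}$,
$$\int\nu_u\lambda=\frac1{m_2}\sum_{i=1}^{m_2}\int_{|x-s-iu|\le h}\lambda(x)\,dx\le\frac{m(\bar u)^2hv_c}{\varepsilon nm_2}\lesssim hv_c .$$
For each $x$ and $j$, at most one $i$ is counted, so $\nu_u\le1/m_2\lesssim1/n$. If $J\ne\{0\}$ and $c$ is not resonant, then $\nu_u\le\mu(\tau,u)/(|J|m_2)\lesssim1/(n\ell)$. Write these bounds as $\nu_u\lesssim\rho/n$, with $\rho=1$ for $T$ and $\rho=\rho_c$ for the terms of $U$.

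Now $S(u)=\int g\,dN$ with $|g|\le\varepsilon^{-1}h^{-r-1}\nu_u$. Lemma 3.1 therefore applies with
$$V\lesssim\rho\sigma^2v_c,\qquad G\lesssim\rho\sigma(nh)^{-1/2}.\tag{3.3}$$
Since $q\le nhv_c$, it gives $\|S^\circ(u)\|_q\lesssim\sigma\sqrt{\rho qv_c}$.

As $K$ is Lipschitz, $S^\circ$ is absolutely continuous on $c$. Its derivative is almost everywhere a centred Poisson integral with integrand bounded by $(m_2/h)\,\varepsilon^{-1}h^{-r-1}\nu_u$. Since $dm_2/h\lesssim1/\ell$, Minkowski's inequality yields
$$\Big\|\sup_{u\in c}|S^\circ(u)-S^\circ(\bar u)|\Big\|_q\le\int_c\|\partial_uS^\circ(u)\|_q\,du\lesssim\ell^{-1}\sigma\sqrt{\rho qv_c}.$$
The first two assertions follow.

Finally, $\hat v(\bar u)-\varepsilon=\int g\,dN$ with $0\le g\lesssim1/(nh)$ and $\int g\lambda\le v_c$. Hence $\int g^2\lambda\lesssim v_c/(nh)$, and Lemma 3.1 gives the third assertion. ∎

For $\beta>r$ and $k=\lceil\beta\rceil-1$, define the bias constant
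$$B(K)=\sup_{[f]_\beta\le1}\Big|\int Kf-f^{(r)}(0)\Big| .$$
If $[f]_\beta\le1$, then $f(x)$ differs from its Taylor polynomial of degree $k$ at $0$ by at most $|x|^\beta$. So, for kernels of order $k$,
$$B(K)\le\int|K|,\qquad|B(K)-B(\tilde K)|\le\int|K-\tilde K| .\tag{3.4}$$
By rescaling,
$$\sup_y|F(y)-\lambda^{(r)}(y)|\le B(K)Lh^{\beta-r}\qquad(\lambda\in\Sigma).\tag{3.5}$$

The next lemma is a form of the duality of optimal recovery (cf. [5]). We prove it because we need compact supports and Lipschitz kernels.

**Lemma 3.4. (The constant $A$)**

*We have $0<A<\infty$, and the following hold for every $\eta>0$.*

(i) *There is a compactly supported $f$ with $[f]_\beta\le1$, $\|f\|\le1$ and $f^{(r)}(0)\ge A-\eta$.*

(ii) *There are a kernel $K$ of order $k$ and $\omega>0$ such that*
$$B(K)\,\omega^{\beta-r}+\|K\|\,\omega^{-r-1/2}\le A+\eta .\tag{3.6}$$

**Proof:** A small multiple of a smooth bump with $f^{(r)}(0)>0$ shows that $A>0$. Taylor's formula and the equivalence of norms on polynomials of degree at most $k$ give
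$$\max_{j\le k}|f^{(j)}(y)|\le C\big([f]_\beta+\|f\mathbf I_{[y-1,y+1]}\|\big).\tag{3.7}$$
In particular, $A<\infty$.

(i) Take a nearly extremal $f$, and a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ near $0$. By (3.7), the functions $f,\dots,f^{(k)}$ are bounded. Leibniz's rule then gives $[f\chi(\cdot/\omega)]_\beta\le1+O(\omega^{k-\beta})$ as $\omega\to\infty$. Take $\omega$ large and normalize.

(ii) For $\omega\ge1$, define $A_\omega$ like $A$, but with $\|f\mathbf I_{[-\omega,\omega]}\|$ in place of $\|f\|$. By (3.7) and the Arzelà–Ascoli theorem, nearly extremal functions for $A_\omega$ have a subsequence, as $\omega\to\infty$, that converges locally uniformly with $k$ derivatives. The limit satisfies the constraints defining $A$. Hence $A_\omega\to A$, and we fix $\omega$ with $A_\omega<A+\eta$.

On pairs $(f,g)$ with $[f]_\beta<\infty$ and $g\in L^2[-\omega,\omega]$, consider the seminorm $\max([f]_\beta,\|g\|)$. The functional $(f,f\mathbf I_{[-\omega,\omega]})\mapsto f^{(r)}(0)$ has norm $A_\omega$. Extend it by the Hahn–Banach theorem to $\Phi(f)+\int K_0g$, with $K_0\in L^2[-\omega,\omega]$. Then $\Phi(f)=f^{(r)}(0)-\int K_0f$, and the norm bound reads
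$$B(K_0)+\|K_0\|\le A_\omega .$$
Polynomials of degree at most $k$ have seminorm $[\,\cdot\,]_\beta$ equal to zero, so $K_0$ satisfies the moment conditions of order $k$.

Approximate $K_0$ in $L^2$ by a Lipschitz function vanishing outside $[-\omega,\omega]$. Restore the moments by adding $(\omega^2-x^2)_+$ times a small polynomial of degree at most $k$, and call the result $\tilde K$. As in (3.4), $B(\tilde K)\le B(K_0)+\omega^\beta\int|\tilde K-K_0|$. So we can arrange that $B(\tilde K)+\|\tilde K\|\le A+\eta$.

The kernel $K(x)=\omega^{r+1}\tilde K(\omega x)$ has $B(K)=\omega^{r-\beta}B(\tilde K)$ and $\|K\|=\omega^{r+1/2}\|\tilde K\|$. This gives (3.6). ∎

## 4. Proofs of Theorems 2.1 and 2.2

The definition of $D$ and the symmetry of $U$ give, for all $t,u\in I$,
$$|T(t)-T(u)|\le|T(t)-U(u,t)|+|T(u)-U(t,u)|\le R(t)+R(u).$$
So the supremum in (2.7) does not exceed the infimum, and $\hat\theta_n$ lies in every interval $[T(t)-R(t),T(t)+R(t)]$. In particular, for a period $\tau\in I$,
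$$|\hat\theta_n-F(s)|\le D(\tau)+w(\tau)+|T(\tau)-F(s)| .\tag{4.1}$$
The two lemmas below bound the right-hand side. Put $\Gamma_c=\Gamma+v_c$ and $z_c=\sigma\sqrt{2v_c\Gamma_c}$.

**Lemma 4.1. (Negligibility of $D(\tau)$)**

*Under the assumptions of Lemma 3.3, there is an event of probability at least $1-e^{-\sqrt\ell/2}$ on which $D(\tau)=0$ and $\xi_c\le\ell^{-1/5}z_c$ for all cells $c$. Moreover, $\|D(\tau)\|_p=o(\sigma)$ for each fixed $p\ge1$, uniformly in $\lambda$, $\tau$ and $(K,h)$.*

**Proof:** Let $q_c=\Gamma_c/\sqrt\ell$ if $c$ is resonant, and $q_c=(1+\varepsilon)\Gamma_c$ otherwise. Since $v_c\ge\varepsilon$, we have $\Gamma_c\lesssim\ell v_c$. Hence $\sqrt\ell\le q_c\le pq_c\le nhv_c$. Let $\Omega_c$ be the union of the events
$$\{|T^\circ(\bar u)|>(1+\varepsilon)z_c\},\qquad\{\xi_c>\ell^{-1/5}z_c\},\qquad\{\hat v(\bar u)<(1-\varepsilon)v_c\}.$$

The summands of $T(\bar u)$ involve disjoint intervals, and $W\ge K^2$. Therefore $\operatorname{Var}T(\bar u)\le\sigma^2v_c$. Apply the tail bound of Lemma 3.1 with $V=\sigma^2v_c$, $y=(1+\varepsilon)\Gamma_c$ and $G$ from (3.3). We have
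$$\sqrt{2Vy}\le(1+\varepsilon/2)z_c,\qquad Gy\lesssim z_c\sqrt{\Gamma_c/(nhv_c)}\lesssim\ell^{-1/2}z_c .$$
So the first event has probability at most $2e^{-y}\le2e^{-q_c}$.

For both kinds of cell, Lemma 3.3 gives
$$\|\xi_c\|_{q_c}\lesssim\ell^{-1/4}z_c,\qquad\|\hat v(\bar u)-v_c\|_{q_c}\lesssim\ell^{-1/2}v_c .$$
By Markov's inequality in the form $\mathbf P(|Z|>e\|Z\|_q)\le e^{-q}$, each of the other two events has probability at most $e^{-q_c}$. Thus $\mathbf P(\Omega_c)\le4e^{-q_c}$.

For fixed $a\ge0$ and large $n$, the functions $y^ae^{-(1+\varepsilon)y}$ and $y^ae^{-y/\sqrt\ell}$ decrease on $[\ell,\infty)$. Using $\Gamma_c\ge\Gamma$, the bound $n\ell^2/h=\ell^2e^\Gamma$ on the number of cells, and (3.2), we obtain
$$\sum_c\Gamma_c^ae^{-q_c}\le(2\ell)^a\big(\ell^2e^{-\varepsilon\ell}+\ell^5e^{-\sqrt\ell}\big).\tag{4.2}$$
With $a=0$, this gives $\sum_c\mathbf P(\Omega_c)\le e^{-\sqrt\ell/2}$.

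Let $X_c=\sup_{u\in c}|T(u)-U(\tau,u)|$. By (2.6), $X_c\le|T^\circ(\bar u)|+\xi_c$. Outside $\Omega_c$ we therefore have
$$X_c\le(1+2\varepsilon)z_c\le(1+4\varepsilon)(1-\varepsilon)z_c\le w(\bar u).$$
As $w$ is constant on $c$, the first assertion follows, together with $D(\tau)^p\le\sum_cX_c^p\,\mathbf I(\Omega_c)$.

Lemma 3.3 also gives $\|X_c\|_{pq_c}\lesssim\sigma\Gamma_c$. By Hölder's inequality,
$$\mathbf ED(\tau)^p\le\sum_c\|X_c\|_{pq_c}^p\,\mathbf P(\Omega_c)^{1-1/q_c}\lesssim\sigma^p\sum_c\Gamma_c^pe^{-q_c}.$$
By (4.2) with $a=p$, this is $o(\sigma^p)$. ∎

**Lemma 4.2. (Error and threshold at the true period)**

*Under the assumptions of Theorem 2.1, if $\tau\in I$, then*
$$w(\tau)+|T(\tau)-F(s)|\le\sigma\sqrt{2\Gamma}\,\big(\|K\|\sqrt{\tau M_h}+\zeta\big),$$
*where $\|\zeta\|_p\to0$ uniformly.*

**Proof:** Let $c$ be the cell containing $\tau$. By (3.1), the $j$-th window in $\hat v(\tau)$ lies within distance $3h$ of $s+j\tau$. Also $n/m(\tau)=(1+o(1))\tau$. Hence
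$$v_c\le\varepsilon+\frac n{m(\tau)}M_h\big(\|K\|^2+4\varepsilon\big)=\tau M_h\|K\|^2+o(1).$$
In particular $v_c$ is bounded. Since $\mathbf ET(\tau)=F(s)$, Lemma 3.3 gives $\|T(\tau)-F(s)\|_p\lesssim\sigma$, which is $o(\sigma\sqrt\Gamma)$. It also gives $\|\hat v(\tau)-v_c\|_p\to0$. It remains to note that
$$w(\tau)\le(1+4\varepsilon)\,\sigma\sqrt{2\Gamma}\,\Big(\sqrt{v_c}+|\hat v(\tau)-v_c|^{1/2}+\hat v(\tau)/\sqrt\Gamma\Big).\qquad∎$$

**Proof of Theorem 2.1:** For large $n$, the pair $(K,h)$ is admissible and $b\le1/\varepsilon$. If $\tau>\varepsilon$, combine (4.1) with Lemmas 4.1 and 4.2. If $\tau\le\varepsilon$, use instead a multiple of $\tau$ in $(\varepsilon,2\varepsilon]$. This changes only the $o(1)$ term in (2.8). ∎

**Proof of Theorem 2.2:** Young's form of Taylor's formula and the moment conditions give $F(s)\to\lambda^{(r)}(s)$. Moreover $M_h\to\lambda(s)<\infty$. By Theorem 2.1,
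$$\|\hat\theta_n-F(s)\|_p=O\big((\ell/nh^{2r+1})^{1/2}\big)\to0 .$$
If $nh^{2r+1}\ge n^a$, take $p>2/a$. Then $\sum_n\mathbf E|\hat\theta_n-F(s)|^p<\infty$, which gives almost sure convergence. ∎

## 5. Proof of Theorem 2.3

Put $\kappa=(2\beta+2)/(2\beta+1)$, and define $h_*$ by
$$L^2h_*^{2\beta+1}=2\kappa bM\ell/n .\tag{5.1}$$
Then $\psi_n=Lh_*^{\beta-r}$ and $\log(n/h_*)\sim\kappa\ell$. The theorem follows from an upper bound and a lower bound.

**Lemma 5.1. (Upper bound)**

*If $K$ and $\omega$ satisfy (3.6) and $h\sim\omega h_*$, then $\sup_{\lambda\in\Sigma}\|\hat\theta_n-\theta\|_p\le(A+\eta+o(1))\psi_n$.*

**Proof:** The bandwidth satisfies (2.1). By (3.5) and Theorem 2.1, the risk is at most $o(\sigma\sqrt\Gamma)=o(\psi_n)$ plus
$$B(K)Lh^{\beta-r}+\|K\|\sigma\sqrt{2\Gamma bM}=\big(B(K)\omega^{\beta-r}+\|K\|\omega^{-r-1/2}+o(1)\big)\psi_n .\tag{5.2}$$
The equality uses (5.1) and $\Gamma\sim\kappa\ell$. Now apply (3.6). ∎

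**Lemma 5.2. (Lower bound)**

*The lower limit of the expression in (2.10) is at least $A$, and (2.11) holds.*

**Proof:** Fix $0<\eta<\min(1,A)$. Take $f$ from Lemma 3.4(i), with support in $[-\omega,\omega]$. Put $h=(1-\eta)h_*$ and $\varphi(x)=Lh^\beta f(x/h)$. For $t\in[(1-\varepsilon)b,b]$ define
$$g_t(x)=\sum_{j\in\mathbf Z}\varphi(x-s-jt),\qquad\lambda_0=M-\sup|\varphi|,\qquad\lambda_t^\pm=\lambda_0\pm g_t .$$

For large $n$, these intensities belong to $\Sigma$. Indeed, they have period $t$ and take values in $[0,M]$, and each bump has seminorm at most $L$. Points in the supports of different bumps are at least $b/4$ apart, while $\sup|\varphi^{(k)}|\to0$. Thus $[g_t]_\beta\le L$.

The $r$-th derivative of $\lambda_t^\pm$ at $s$ is $\theta_0\pm a_n$, where $\theta_0=\lambda_0\mathbf I(r=0)$ and
$$a_n=Lh^{\beta-r}f^{(r)}(0)\ge(1-\eta)^{\beta-r}(A-\eta)\psi_n .$$
Let $\mathbf P^\pm$ be the mixture of the laws with intensities $\lambda_t^\pm$, with $t$ uniform on $[(1-\varepsilon)b,b]$. Let $\mathbf P_0$ be the law with constant intensity $\lambda_0$. We show that both mixtures approach $\mathbf P_0$ in total variation.

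Fix the sign. The likelihood ratio of $\lambda_t^\pm$ with respect to $\lambda_0$ is (see [13, Chapter 1])
$$Z_t=\exp\Big(\int_0^n\log(1\pm g_t/\lambda_0)\,dN\mp\int_0^ng_t\Big),$$
and the exponential formula for Poisson integrals gives
$$\mathbf E_0Z_tZ_u=\exp\Big(\int_0^ng_tg_u/\lambda_0\Big).$$
By (5.1), uniformly in $t$,
$$E_t:=\int_0^ng_t^2/\lambda_0\le(n/t+2)L^2h^{2\beta+1}/\lambda_0\le(2+o(1))(1-\eta)\kappa\ell .$$
Since $\sup|g_t|\to0$, under $\lambda_t^\pm$ the variable $\log Z_t$ has mean $(\frac12+o(1))E_t$ and variance $(1+o(1))E_t=O(\ell)$. Put $\Lambda=n^{(1-\eta/2)\kappa}$. By Chebyshev's inequality, the probability of $\{Z_t\le\Lambda\}$ under $\lambda_t^\pm$ tends to $1$, uniformly in $t$. Let $\tilde Z$ be the average over $t$ of $Z_t\mathbf I(Z_t\le\Lambda)$. Then $\mathbf E_0\tilde Z\to1$.

To bound $\mathbf E_0\tilde Z^2$, apply Lemma 3.2 with $Q=\ell^2$ and with $\omega h$ in place of $h$. Two bumps overlap only if $|jt-iu|\le2\omega h$. The indices $j$ of the bumps meeting $[0,n]$ lie in an interval of length at most $n/\varepsilon$. So, if $\mu(t,u)\le n/\ell^2$, then
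$$\int_0^n|g_tg_u|\le\mu(t,u)\|\varphi\|^2=O(1/\ell).$$
For each $t$, the remaining values of $u$ have probability at most
$$\frac{8\ell^4\varepsilon^{-4}\cdot64\,\ell^2\omega h/n}{\varepsilon b}=n^{-\kappa+o(1)} .$$
For these we use $\mathbf E_0[Z_t\mathbf I(Z_t\le\Lambda)Z_u]\le\Lambda$. Hence
$$\mathbf E_0\tilde Z^2\le e^{O(1/\ell)}+\Lambda n^{-\kappa+o(1)}=1+o(1),$$
and $\tilde Z\to1$ in $L^2(\mathbf P_0)$. The density $d\mathbf P^\pm/d\mathbf P_0$ is at least $\tilde Z$ and has mean $1$, so it tends to $1$ in $L^1(\mathbf P_0)$.

It follows that the measure $\min(\mathbf P^+,\mathbf P^-)$ has total mass $1-o(1)$. For every real $y$, convexity gives
$$\tfrac12\big(|y-\theta_0-a_n|^p+|y-\theta_0+a_n|^p\big)\ge a_n^p,$$
and at least one of the two distances is at least $a_n$. Substitute $y=\bar\theta$ and integrate against $\min(\mathbf P^+,\mathbf P^-)$. Uniformly in $\bar\theta$, we obtain
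$$\sup_\Sigma\mathbf E|\bar\theta-\theta|^p\ge(1-o(1))a_n^p,\qquad\sup_\Sigma\mathbf P(|\bar\theta-\theta|\ge a_n)\ge\tfrac12-o(1).$$
Since $\eta$ is arbitrarily small, both assertions follow. ∎

## 6. Proof of Theorem 2.4

As in Section 4, we show that the intervals have a common point, and then bound the radius of one of them.

Insert $U_\gamma(t,u)$, $U_{\gamma\wedge\gamma'}(t,u)$ and $U_{\gamma'}(t,u)$ between $T_\gamma(t)$ and $T_{\gamma'}(u)$. By the symmetry of $U$ and of $\wedge$, the four successive differences are bounded in absolute value by
$$w_\gamma(t)+\tilde D(u),\qquad H_\gamma(t)+e_\gamma+e_{\gamma'},\qquad H_{\gamma'}(u)+e_\gamma+e_{\gamma'},\qquad w_{\gamma'}(u)+\tilde D(t).$$
These bounds add up to $\tilde R_\gamma(t)+\tilde R_{\gamma'}(u)$. Hence
$$|\tilde\theta_n-T_\gamma(t)|\le\tilde R_\gamma(t)\qquad\text{for all }(\gamma,t)\in\mathcal G\times I.\tag{6.1}$$

Let $\lambda\in\Sigma$, and choose a period $\tau\in I$ with $\tau\le b$. All pairs $\gamma$ and $\gamma\wedge\gamma'$ are admissible, and their number is $\lesssim\ell$. So the events of Lemma 4.1 hold for all of them simultaneously, with probability tending to $1$ uniformly over $\Sigma$. We work on their intersection, where $\tilde D(\tau)=0$.

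Since $\lambda\le M$, every cell has $v_c\lesssim1$, and so $z_c\lesssim\sigma\sqrt\ell$. Thus $\sup_u|U^\circ(\tau,u)|\lesssim\ell^{3/10}\sigma$ for each of these pairs. As $\sigma_{\gamma\wedge\gamma'}=\ell^{1/20}\max(\sigma_\gamma,\sigma_{\gamma'})$, we have
$$\sup_u|U^\circ_\gamma(\tau,u)-U^\circ_{\gamma\wedge\gamma'}(\tau,u)|\lesssim\ell^{7/20}(\sigma_\gamma+\sigma_{\gamma'}).$$
For large $n$, the left-hand side is therefore at most $e_\gamma+e_{\gamma'}$. By (2.6), and because $m(u)$ does not depend on the kernel or the bandwidth, $\mathbf E(U_\gamma-U_{\gamma\wedge\gamma'})(\tau,u)$ is an average of values of $F_\gamma-F_{\gamma\wedge\gamma'}$. Consequently
$$H_\gamma(\tau)\le\max_{\gamma'\in\mathcal G}\sup_y|F_\gamma(y)-F_{\gamma\wedge\gamma'}(y)| .\tag{6.2}$$

By Lemma 3.4(ii), (3.4) and density, the fixed sequence of kernels contains a kernel $K$ of order $k$ that satisfies (3.6), for some $\omega$, with $\eta/2$ in place of $\eta$. Define $h_*'$ and $\psi_n'$ by (5.1) and (2.9) with $2L$ in place of $L$. Since $i_n\to\infty$ and $\varepsilon\to0$, we can choose $\gamma=(K,h)\in\mathcal G$ with $h\sim\omega h_*'$.

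For large $n$, the kernel $K^*$ also has order $k$, and $B(K^*)\lesssim1$ by (3.4). Now (3.5) and (6.2) give
$$H_\gamma(\tau)\le\Big(B(K)+B(K^*)\,\ell^{-(\beta-r)/(20r+10)}\Big)Lh^{\beta-r}=\big(B(K)+o(1)\big)Lh^{\beta-r}.$$
Combine this with (6.1), (3.5), Lemma 4.2 and $e_\gamma=o(\psi_n)$. Uniformly over $\Sigma$,
$$|\tilde\theta_n-\theta|\le2B(K)Lh^{\beta-r}+\|K\|\sigma_\gamma\sqrt{2\Gamma_\gamma bM}+o_P(\psi_n).$$
By (5.2) with $2L$ in place of $L$, the right-hand side is at most $(A+\eta/2+o_P(1))\psi_n'$. Since $\psi_n'=2^{(2r+1)/(2\beta+1)}\psi_n$, the theorem follows. ∎
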